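# Learning the Optimal S-index Allocation Without Normality: Sharp Finite-Budget Rates in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

We study how quickly, and how cheaply, the optimal budget allocation can be learned when the best of $k$ alternatives is chosen by the similarity selection index. Zhou, Fu and Ryzhov proved that a sequential gradient method learns this allocation in the limit, for normal output with known variances, using order $k^2$ operations per sample. We give a procedure that learns it for all output distributions with finite, unknown variances. Under a moment bound $\kappa$ of order $p\in(2,4]$, with probability at least $1-\delta$, its relative loss at every budget $n$ is at most a universal constant times
$$\sqrt{H\Lambda_n/n}+\kappa\,(k\Lambda_n/n)^{1-2/p},\qquad \Lambda_n=\log\big(k\log(n+2)/\delta\big),$$
where $H$ is the optimal value of the allocation problem. A minimax lower bound matches both terms, apart from the iterated logarithm in $\Lambda_n$. On sparse similarity graphs, the amortized cost per sample is polylogarithmic.

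*Key words:* ranking and selection, optimal budget allocation, heavy tails, graph Laplacians

## 1. Introduction

In ranking and selection, a limited simulation budget is divided among $k$ alternatives so that the best one can be recognized afterwards. Glynn and Juneja (2004) characterized the static allocation under which the probability of error vanishes fastest. This allocation depends on the unknown output distributions, so it must be learned while the budget is being spent.

For the classical problem, optimal allocations can be learned in the limit by tracking (Garivier and Kaufmann 2016), by balancing optimality conditions (Shin et al. 2018, Chen and Ryzhov 2023), or by top-two sampling (Qin and You 2023). Wang and Zhou (2022) and Bandyopadhyay et al. (2024) obtain speeds of convergence for a fixed instance, valid after a random time.

Zhou et al. (2024) consider selection by the *S-index* of Sun et al. (2019), which smooths the sample means over a similarity graph. Every comparison may then involve every alternative, and the allocation problem is no longer separable. Their main result (Theorem 6) states that the dual iterates of their SIGD algorithm have only optimal limit points, so that its allocation converges to the optimum. The theorem assumes normal output with known variances and gives no rate. Each iteration uses a $(k-1)\times k$ matrix that is dense in general. Normality is a real restriction: in their own queueing experiment, the service times have no fourth moment.

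Nonseparable allocation problems also arise in linear and combinatorial bandits, under light-tailed noise of known scale. There, Degenne et al. (2020) and Wang et al. (2021) prove asymptotic optimality, as do Kocák and Garivier (2020) under a graph smoothness constraint. Chen et al. (2017) and Fiez et al. (2019) give finite-sample bounds that lose constant factors and a logarithm of the smallest gap. None of these results bounds the budget needed for a nearly optimal allocation uniformly over instances.

Our contributions are as follows:

- We give a procedure that converges almost surely to the optimal allocation whenever the variances are finite. This is the least one can assume for that allocation to be defined.
- We bound its loss at every budget. The graph, the means and the variances enter the bound only through the optimal value $H$, and there is no separate burn-in term.
- We prove a matching lower bound for each moment order $p\in(2,4]$. Heavy tails slow the learning of variances but leave the term involving $H$ unchanged.
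- We show that $O(\log k)$ sparse linear systems per $k$ samples suffice, so the dense matrix is never formed.

Several ingredients come from earlier work. Sketching through Laplacian systems is due to Spielman and Srivastava (2011), and our Minimax routine adapts the sketched multiplicative iteration of Cohen et al. (2019). The pilot combines proportional fairness (Kelly 1997), boosting (Freund and Schapire 1997), and the explore-then-verify scheme of Karnin (2016). We also use median-of-means estimation (see Lugosi and Mendelson 2019) and inflated variance estimates (Carpentier and Munos 2011). The lower bound uses a swapping argument in the spirit of Simchowitz et al. (2017).

Section 2 defines the problem, and Section 3 presents the procedure and the main theorem. Section 4 gives the lower bound, and Section 5 treats sparse graphs. Proofs are in the Appendix.

## 2. The Optimal Allocation: Definition and Properties

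There are $k\ge2$ alternatives. Samples $X_j$ of alternative $j$ are i.i.d. with unknown mean $\mu_j$ and unknown variance $\sigma_j^2\in(0,\infty)$, independently across alternatives. Let $L$ be the Laplacian of a symmetric nonnegative similarity matrix $S$, let $\lambda\ge0$, and put $Q=(I+\lambda L)^{-1}$. Given sample means $y$, S-index selection returns $\arg\max_i(Qy)_i$.

We use only three properties of $Q$: it is symmetric, its rows are distinct, and none of its columns is constant. The last holds because $Qe_j=t\mathbf 1$ would give $e_j=t\mathbf 1$.

Assume that $\theta=Q\mu$ has a unique maximizer $i^*$, and let $\Delta_i=\theta_{i^*}-\theta_i$. For the aligned graphs of Zhou et al. (2024, Theorem 2), $i^*$ is the best alternative. For $N\in\mathbb R_+^k$, with the convention $0/0=0$, define
$$V_{c,i}(N)=\sum_j\frac{\sigma_j^2(Q_{c,j}-Q_{i,j})^2}{N_j},\qquad R(N)=\min_{i\ne i^*}\frac{\Delta_i^2}{V_{i^*,i}(N)}.$$
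The optimal allocation $x^*$ maximizes $R$ over the probability simplex $\mathcal X$, and $H=1/R(x^*)$. This is problem (13) of Zhou et al. (2024). For normal output, $R(x)/2$ is the error exponent of the static allocation $x$. In general, $R$ is the smallest squared signal-to-noise ratio among the comparisons.

Write $|N|=\sum_jN_j$, and define the *waste*
$$W(N)=|N|-H\,R(N)\ge0.$$
This is the number of samples that the optimal allocation would save while reaching the same value of $R$. If $N^n$ is the vector of counts after $n$ samples, the *relative loss* is
$$\varepsilon_n=\frac{W(N^n)}{n}=1-\frac{R(N^n/n)}{R(x^*)}.$$

To *run the batch* $M\in(0,\infty)^k$, start from zero counts and repeatedly sample an alternative minimizing $N_j/M_j$, until $N_j=\lceil M_j\rceil$ for all $j$.

**LEMMA 1.** *(i) For nonzero $a\in\mathbb R^k_+$, the map $N\mapsto1/\sum_j(a_j/N_j)$ is nondecreasing, concave and positively homogeneous. Hence $W(N+N')\le W(N)+W(N')$.*

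*(ii) The optimizer $x^*$ is unique and positive, and every $x\in\mathcal X$ satisfies*
$$1+\|x-x^*\|_1^2\le\sum_j\frac{(x_j^*)^2}{x_j}\le\frac1{H\,R(x)}.$$

*(iii) At every point while running the batch $M$, its counts satisfy $W(N)\le W(M)+k$.*

For the finite-budget results we impose a moment condition, with $p\in(2,4]$ and $\kappa\ge1$:
$$\big(\mathbb E|X_j-\mu_j|^p\big)^{2/p}\le\kappa\sigma_j^2\quad\text{for all }j.\tag{1}$$
Normal output satisfies (1) with $p=4$ and $\kappa=2$. Throughout,
$$\rho=1-2/p\in(0,1/2],\qquad\varphi(b)=\sqrt{H/b}+\kappa(k/b)^\rho,$$
and $C$ denotes a universal constant whose value may change between occurrences.

## 3. Learning the Optimal Allocation Under S-index Selection

The procedure first finds a pilot allocation of moderate quality and then refines it on batches of doubling size. It accesses $Q$ only through products with vectors, which we call *solves*.

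### 3.1. Randomized Computation of Allocations

Fix a reference alternative $c$, variance proxies $v_j>0$, and scales $d_i>0$ for $i\neq c$. Define
$$G_{i,j}=\frac{(Q_{c,j}-Q_{i,j})\sqrt{v_j}}{d_i},\qquad f_i(x)=\sum_j\frac{G_{i,j}^2}{x_j},\qquad g(\gamma)=\sum_j\Big(\sum_{i\neq c}\gamma_iG_{i,j}^2\Big)^{1/2},$$
and let $F=\max_{i\ne c}f_i$. The matrix $G$ has no zero row or column. By the Cauchy–Schwarz inequality,
$$g(\gamma)^2=\min_{x\in\mathcal X}\sum_i\gamma_if_i(x)\qquad(\gamma\ge0).\tag{2}$$
In particular, $g(\gamma)^2\le\min F$ for every probability vector $\gamma$. When $c=i^*$, $v_j=\sigma_j^2$ and $d_i=\Delta_i$, we have $F=1/R$. Maximizing $g$ over probability vectors is then the dual problem (14) of Zhou et al. (2024).

A product with $G$ or $G^T$ costs one solve. Each of the following operations uses $s$ solves and fresh standard normal vectors $\xi^1,\dots,\xi^s$.

- $\mathrm{Eval}_s(x)$ returns the vector $\hat f_i=\frac1s\sum_l\big(G\,\mathrm{diag}(x)^{-1/2}\xi^l\big)_i^2$.
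- $\mathrm{Resp}_s(\omega)$, for $\omega>0$, returns $x\in\mathcal X$ with $x_j\propto\big[\sum_l\big(G^T\mathrm{diag}(\omega)^{1/2}\xi^l\big)_j^2\big]^{1/2}$.

Both outputs are positive almost surely. Below, products and quotients of vectors are entrywise.

**Algorithm 1: Two allocation routines.**

- $\mathrm{Fair}_s(\pi)$, for a positive probability vector $\pi$ on $\{i\ne c\}$. Set $x^0=\mathbf 1/k$ and $x^{t+1}=\mathrm{Resp}_s(\pi/\mathrm{Eval}_s(x^t))$. Return $x^t$ for an independent uniform $t\in\{0,\dots,\lceil s\log k\rceil-1\}$.
- $\mathrm{Minimax}_{s,\ell}$. Set $\omega^1=\mathbf 1$. For $t=1,\dots,s\ell$, set $x^t=\mathrm{Resp}_s(\omega^t)$ and $\omega^{t+1}=\omega^t\cdot\mathrm{Eval}_s(x^t)$. Return the average $\bar x$ of the $x^t$ and the average $\bar\gamma$ of the $\gamma^t=\omega^t/|\omega^t|$.

**PROPOSITION 1.** *Let $s\ge4$ and $\ell\ge\log k$ be integers.*

*(i) For each fixed positive $x'\in\mathcal X$, the output $x$ of $\mathrm{Fair}_s(\pi)$ satisfies $\mathbb E\,\pi\{i:f_i(x)>sf_i(x')\}\le18/s$.*

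*(ii) With probability at least $1-ke^{-\ell}$, the output of $\mathrm{Minimax}_{s,\ell}$ satisfies $F(\bar x)\le e^{9/s}g(\bar\gamma)^2\le e^{9/s}\min F$.*

Part (i) lets us compete with $x^*$ on most comparisons without any information about the means.

### 3.2. Finding a Pilot Allocation

Given a reference $c$, a probability vector $\pi$ and a budget $B$, a *probe* takes three steps, with all $d_i=1$ and $s_0=26000$.

1. Compute $x$ by applying $\mathrm{Fair}_{s_0}$ to $\pi$ conditioned on $\{i\neq c\}$.
2. Compute a fresh $\hat f=\mathrm{Eval}_{s_0}(x)$. Set $w_i=(4000\hat f_i/B)^{1/2}$ for $i\ne c$, and $w_c=0$.
3. Run the batch $Bx$. From its sample means $y$, compute $D_i=(Qy)_i-(Qy)_c$.

In Algorithm 2, $T=1000\ell$, and $\pi^t$ denotes the current weights normalized to sum to one.

**Algorithm 2: Trial($B$).**

*Search.* Give every alternative weight 1. For $t=1,\dots,T$:

- Draw $c_t$ from $\pi^t$, probe with $(c_t,\pi^t,B)$, and put $U_i=D_i+2w_i$.
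- Halve the weights in $P_t=\{i:\ D_i\le w_i\ \text{and}\ \pi^t\{l:U_l\ge U_i\}\ge1/4\}$.

The *candidates* are the alternatives drawn as $c_t$ at least $T/20$ times.

*Verification.* For each candidate $c$, give every $i\ne c$ weight 1 and give $c$ weight 0. For $t=1,\dots,T$:

- Probe with $(c,\pi^t,B)$, and let $x^t$ be the allocation used.
- Halve the weights in $P_t=\{i\ne c:D_i\le-2w_i\}$.

If every $i\ne c$ lies in at least $T/2$ of these sets, return $c$ and the average of the $x^t$. If no candidate passes, return nothing.

**PROPOSITION 2.** *Suppose that $\sigma_j^2\le v_j\le2\sigma_j^2$ for all $j$, that $B\ge k$, and that $\ell\ge\log k$ is an integer. Let $C_0=10^6s_0$. Trial($B$) uses at most $42000B\ell$ samples. With probability at least $1-22ke^{-\ell}$, both of the following hold:*

*(i) If it returns $(c,x)$, then $c=i^*$ and $R(x)\ge1/(4B)$.*

*(ii) If $B\ge C_0H$, then it returns a pair.*

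The proposition does not require (1).

### 3.3. A Sequential Procedure With Finite-Budget Guarantees (SIMW)

The operation $\mathrm{Estimate}(M)$ runs the batch $M$ a total of $8\ell$ times. In each repetition it averages $(X-X')^2/2$ over $\lfloor\lceil M_j\rceil/2\rfloor$ disjoint pairs of samples of $j$. The estimate $\hat\sigma_j^2$ is the median of these averages. If a reference $c$ is available, $\hat\Delta_i$ is the median of $(Qy)_c-(Qy)_i$ over the repetitions, where $y$ denotes the sample means of one repetition.

**Algorithm 3: S-index multiplicative weights (SIMW).**

*Input:* $\delta\in(0,1/2]$, $p\in(2,4]$ and $\kappa\ge1$. Put $m_0=(480\kappa)^{1/\rho}$.

Epoch $h=1,2,\dots$ executes the steps below on fresh samples and is cut off after $n_h=2^hk$ samples. It uses
$$\ell=\ell_h=\lceil\log(52kh^3/\delta)\rceil,\qquad m=m_0+\sqrt{2^h/\ell}.$$

*Step 0.* Run $\mathrm{Estimate}(m\mathbf 1)$ and set $v_j=\frac32\hat\sigma_j^2$.

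*Step 1.* Run Trial($B$) for $B=mk,2mk,4mk,\dots$ until a pair $(c,x^1)$ is returned. Keep this value of $B$.

*Step 2.* For rounds $r=1,2,\dots$:

- Put $b_r=10^4\,2^rB$ and $M^r=b_rx^r+(m_0+\sqrt{b_r/k})\mathbf 1$. Run $\mathrm{Estimate}(M^r)$.
- Set $\eta_j=48\kappa(M_j^r)^{-\rho}$, $v_j=\hat\sigma_j^2/(1-\eta_j)$ and $d_i=\hat\Delta_i$.
- Run $\mathrm{Minimax}_{s_r,\ell}$ with $s_r=\lceil\sqrt{b_r/k}\rceil$, and set $x^{r+1}=\bar x$.

If a quantity that must be positive is not, finish the epoch by cycling through the alternatives.

Let $\gamma^{(h)}$ be the last vector $\bar\gamma$ computed in epoch $h$, if there is one. We count elementary real operations and random draws at unit cost.

**THEOREM 1.** *Algorithm 3 has the following properties on every instance of Section 2.*

*(a) Whether or not (1) holds, almost surely $N^n/n\to x^*$. Moreover, almost surely $\gamma^{(h)}$ exists for all large $h$, and all its limit points solve the true dual problem.*

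*(b) If (1) holds, then with probability at least $1-\delta$, simultaneously for all $n\ge1$,*
$$\varepsilon_n\le C\left[\sqrt{\frac{H\Lambda_n}{n}}+\kappa\Big(\frac{k\Lambda_n}{n}\Big)^{1-2/p}\right],\qquad\Lambda_n=\log\frac{k\log(n+2)}{\delta}.$$

*(c) The first $n$ sampling decisions require at most $C(1+n/k)\log k$ solves and $C(n+k)\log k$ other operations.*

Part (a) gives the conclusion of Theorem 6 of Zhou et al. (2024) without normality or known variances. It holds for every choice of inputs, so it requires no tuning. For normal output, part (b) reads $\varepsilon_n\le C\sqrt{(H+k)\Lambda_n/n}$. Lemma 1(ii) converts these bounds into bounds on $\|N^n/n-x^*\|_1$.

## 4. Limits on the Speed of Learning

The next result applies even to procedures that are told $n$, $H$, $p$, $\kappa$ and $\delta$.

**THEOREM 2.** *There is a universal $c_0>0$ with the following property. Let $S=0$, $k\ge3$, $0<\delta\le1/2$, $k/\delta\ge3000$, $H>0$, $p\in(2,4]$, $\kappa\ge2$ and $n\geq1$. Suppose that a procedure achieves $P(\varepsilon_n\le\varepsilon)\ge1-\delta$ on every instance that satisfies (1) and has $1/R(x^*)\le H$. Then*
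$$\varepsilon\ge c_0\min\left\{1,\ \sqrt{\frac{H\log(k/\delta)}{n}}+\kappa\Big(\frac{k\log(k/\delta)}{n}\Big)^{1-2/p}\right\}.$$
*For $p=4$ and $\kappa=2$, the conclusion holds even if the guarantee is required only for normal output with unknown variances.*

In this range of parameters, Theorem 1(b) is therefore minimax optimal up to a universal constant whenever $\log(n+2)\le k/\delta$. The proof also shows that the first term is necessary for normal output with known variances.

## 5. Implementation on Sparse Similarity Graphs

The solves need not be exact. Suppose that the graph has $E$ edges and that we know a bound
$$\chi\ge\max\Big\{\|I+\lambda L\|_2,\ \frac{\max_j\sigma_j}{\min_j\sigma_j},\ \frac{\|\mu\|_2}{\min_{i\ne i^*}\Delta_i}\Big\}.$$
This bound only sets the numerical precision, and only its logarithm affects the cost.

**THEOREM 3.** *Algorithm 3 can be implemented so that its first $n$ decisions take an expected*
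$$O\big((n+k)(1+E/k)\operatorname{polylog}(nk\chi/\delta)\big)$$
*operations. This implementation still satisfies $N^n/n\to x^*$ almost surely. Under (1), it satisfies the bound of Theorem 1(b) with probability at least $1-2\delta$.*

## 6. Conclusion

The optimal S-index allocation can be learned under finite variances alone. Under a moment bound, it can be learned at the minimax rate up to an iterated logarithm, and on sparse graphs the total computation is nearly linear.

Three limitations remain. Our constants are large, and we have not tested SIMW numerically. The lower bound concerns the worst graph, so particular graphs may permit faster learning. Finally, like the theorem it strengthens, Theorem 1 concerns the allocation. It does not say that the adaptive procedure attains the static error exponent, and Li and Wan (2026) show that convergence of the allocation can be incompatible with that goal.

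## Appendix A: Convergence Analysis of Algorithm 3

Sections A.1–A.3 treat the subroutines, and Section A.4 proves Theorem 1. Lemma 1 is proved independently in Section B.1.

### A.1. Proof of Proposition 1

Let $\beta=s/(s-2)$, so that $\log\beta\le4/s$. A variable $Y\sim\chi_s^2/s$ has mean 1, variance $2/s$, and $\mathbb E[1/Y]=\beta$. In $\mathrm{Eval}_s(x)$, each ratio $\hat f_i/f_i(x)$ has this distribution.

In $\mathrm{Resp}_s(\omega)$, we have $x_j\propto\sqrt{u_jY_j}$, where $u_j=\sum_i\omega_iG_{i,j}^2$ and the $Y_j\sim\chi^2_s/s$ may be dependent. The Cauchy–Schwarz inequality gives $\mathbb E\sqrt{Y_l/Y_j}\le\sqrt\beta$. Hence
$$\mathbb E\sum_i\omega_if_i(x)=\sum_{j,l}\sqrt{u_ju_l}\;\mathbb E\sqrt{Y_l/Y_j}\le\sqrt\beta\,g(\omega)^2.\tag{3}$$

*Part (i).* Define
$$\Psi(x)=\sum_i\pi_i\log f_i(x),\qquad q_t=\pi\{i:f_i(x^t)>sf_i(x')\}.$$
Condition on $x^t$, and put $x''=(1-1/s)x^t+x'/s$. Since $1/f_i$ is concave,
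$$\frac{f_i(x'')}{f_i(x^t)}\le\Big(1-\frac1s+\frac{f_i(x^t)}{sf_i(x')}\Big)^{-1}.$$
The right side is at most $(1-1/s)^{-1}$ for all $i$, and at most half of that on the set defining $q_t$. Let $\hat f=\mathrm{Eval}_s(x^t)$. Apply (3) and (2) given $\hat f$, and then average over $\hat f$, to obtain
$$\mathbb E\sum_i\pi_i\frac{f_i(x^{t+1})}{\hat f_i}\le\beta^{3/2}\sum_i\pi_i\frac{f_i(x'')}{f_i(x^t)}\le\beta^{3/2}\,\frac{1-q_t/2}{1-1/s}.$$
Jensen's inequality and $\mathbb E\log(\hat f_i/f_i(x^t))\le0$ now give
$$\mathbb E[\Psi(x^{t+1})-\Psi(x^t)\mid x^t]\le8/s-q_t/2.$$
Every $x\in\mathcal X$ has $f_i(x)\ge f_i(x^0)/k$, so $\Psi(x)\ge\Psi(x^0)-\log k$. Summing over the $\lceil s\log k\rceil$ iterations shows that the average of $\mathbb Eq_t$ is at most $16/s+2/s$.

*Part (ii).* Let $T'=s\ell$, and take products over $t\le T'$. Successive conditioning and (3) give
$$\mathbb E\frac{|\omega^{T'+1}|}{\prod_tg(\gamma^t)^2}\le k\beta^{T'/2},\qquad\mathbb E\frac{\prod_tf_i(x^t)}{\omega_i^{T'+1}}=\beta^{T'}\quad(i\ne c).$$
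Apply Markov's inequality to these $k$ variables. With probability at least $1-ke^{-\ell}$, for all $i\neq c$,
$$\prod_tf_i(x^t)\le ke^{2\ell}\beta^{3T'/2}\prod_tg(\gamma^t)^2.$$
By concavity and the arithmetic–geometric mean inequality, $1/f_i(\bar x)$ is at least the geometric mean of the $1/f_i(x^t)$. Likewise, $g(\bar\gamma)$ is at least the geometric mean of the $g(\gamma^t)$. Taking $T'$th roots and using $k\le e^\ell$ gives $f_i(\bar x)\le e^{3/s+6/s}g(\bar\gamma)^2$. The last inequality in (ii) follows from (2). □

### A.2. Proof of Proposition 2

There are at most 20 candidates, hence at most $21T$ probes. Each uses at most $B+k\le2B$ samples. This proves the sample bound.

*Probes.* Let $\alpha=10^{-3}$. Call $i$ *accurate* in a probe if
$$|D_i-(\theta_i-\theta_c)|\le w_i\quad\text{and}\quad V_{c,i}(Bx)\le w_i^2.$$
Call $i$ *sharp* if $w_i\le(\Delta_c+\Delta_i)/8$. The reference $c$ is both accurate and sharp. We claim that, conditionally on the past and on $c$:

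(P1) Each $i$ is inaccurate with probability at most $\alpha$.

(P2) If $B\ge C_0H$, the expected $\pi$-mass of the alternatives that are not sharp is at most $\alpha$.

By Chebyshev's inequality, $\hat f_i/f_i(x)\in[1/2,3/2]$ except with probability $8/s_0$. When the ratio lies in this interval, $w_i^2\ge2000V_{c,i}(Bx)$. Given $x$ and $\hat f$, the variable $D_i$ has mean $\theta_i-\theta_c$ and variance at most $V_{c,i}(Bx)$. Thus $i$ is inaccurate with probability at most $8/s_0+1/2000\le\alpha$.

For (P2), the triangle inequality through row $i^*$ of $Q$ gives
$$f_i(x^*)\le2V_{c,i}(x^*)\le2H(\Delta_c+\Delta_i)^2.$$
By Proposition 1(i), $\hat f_i\le\frac32s_0f_i(x^*)$ outside a set of expected mass at most $26/s_0=\alpha$. For these $i$,
$$w_i^2\le12000s_0H(\Delta_c+\Delta_i)^2/B\le(\Delta_c+\Delta_i)^2/64.$$

*Search.* Suppose that $B\ge C_0H$, and condition on the history before round $t$. Let $A$ be the set of alternatives that are both accurate and sharp in this round.

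We first show that $i^*\notin P_t$ whenever $c=c_t\ne i^*$, $i^*$ is accurate, and $\pi^t(A)>3/4$. If $D_{i^*}>w_{i^*}$, this is immediate. Otherwise accuracy gives $\Delta_c\le2w_{i^*}$, and therefore
$$U_{i^*}\ge\Delta_c+w_{i^*}\ge\tfrac32\Delta_c.$$
On the other hand, every $l\in A$ satisfies
$$U_l\le\Delta_c-\Delta_l+3w_l\le\tfrac{11}8\Delta_c.$$
Since $\Delta_c>0$, the set $\{l:U_l\ge U_{i^*}\}$ misses $A$ and has mass below $1/4$, as required. By (P1), (P2) and Markov's inequality,
$$P(i^*\in P_t,\ c_t\ne i^*)\le\alpha+8\alpha.$$

Next we bound $\pi^t(P_t)$ from below. The set of $i$ with $\pi^t\{l:U_l\ge U_i\}<1/4$ has mass below $1/4$, as one sees from its member with the smallest $U_i$. Every accurate $i$ with $\theta_i\le\theta_{c_t}$ has $D_i\le w_i$. Since $c_t$ is drawn from $\pi^t$, symmetry gives $\mathbb E\,\pi^t\{i:\theta_i\le\theta_{c_t}\}\ge1/2$. Hence $\mathbb E\,\pi^t(P_t)\ge1/4-\alpha$.

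It follows that
$$Z_t=\tfrac12\pi^t(P_t)-\mathbf 1\{i^*\in P_t,\ c_t\ne i^*\}\in[-1,\tfrac12]$$
has conditional mean at least $0.115$. By the Azuma–Hoeffding inequality, $\sum_tZ_t\ge0.075T$ except with probability $\exp(-2(0.04)^2T/2.25)\le e^{-\ell}$.

The final total weight is at most $k\exp(-\frac12\sum_t\pi^t(P_t))$. The final weight of $i^*$ is at least $\exp(-\#\{t:i^*\in P_t\})$. Comparing the two gives
$$\#\{t:c_t=i^*\}\ge\sum_tZ_t-\log k\ge T/20.$$
Thus $i^*$ is a candidate.

*Correctness of verification.* Fix any $B$ and any candidate $c$. By (P1) and the Azuma–Hoeffding inequality, except with probability $ke^{-\ell}$, every $i$ is inaccurate in at most $T/4$ rounds. If $c$ passes, each $i\ne c$ is then accurate and belongs to $P_t$ in at least $T/4$ rounds. In those rounds,
$$\theta_c-\theta_i\ge w_i\ge V_{c,i}(Bx^t)^{1/2}>0.$$
Hence $c=i^*$. By concavity, the average $x$ of the $x^t$ satisfies $\Delta_i^2/V_{i^*,i}(Bx)\ge1/4$ for every $i\neq i^*$. This proves (i).

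*Success of verification.* Suppose that $c=i^*$ and $B\ge C_0H$. Every accurate and sharp $i\ne c$ has $D_i\le-\Delta_i+w_i\le-7w_i$, so it lies in $P_t$. The expected final total weight is therefore at most $k(1/2+\alpha)^T$. If $c$ fails, some final weight exceeds $2^{-T/2}$. By Markov's inequality, this has probability at most $k(0.71)^T\le ke^{-\ell}$.

The exceptional probabilities sum to at most $(1+20k+k)e^{-\ell}\le22ke^{-\ell}$. □

### A.3. Properties of the Estimates

**LEMMA 2.** *In $\mathrm{Estimate}(M)$ with all $M_j\ge2$, each of the following inequalities fails with probability at most $e^{-\ell}$.*

*(i) For $c=i^*$ and a given $i\neq i^*$: $|\hat\Delta_i/\Delta_i-1|\le2/\sqrt{R(M)}$.*

*(ii) Under (1), for a given $j$: $|\hat\sigma_j^2/\sigma_j^2-1|\le48\kappa M_j^{-\rho}$.*

*(iii) Without (1), for given $j$ and $\zeta>0$, once $M_j$ exceeds a threshold depending only on $\zeta$ and the law of $X_j$: $|\hat\sigma_j^2/\sigma_j^2-1|\le\zeta$.*

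*Proof.* It suffices to show that a single repetition violates the bound with probability at most $1/4$. Hoeffding's inequality then bounds the probability that at least half of the $8\ell$ repetitions violate it by $e^{-\ell}$. For (i), use Chebyshev's inequality. For (iii), use the weak law of large numbers.

For (ii), let $q=p/2$ and $Y=(X-X')^2/2-\sigma_j^2$. Then $\mathbb EY=0$ and $\|Y\|_q\le3\kappa\sigma_j^2$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_lY_l|^q\le2\sum_l\mathbb E|Y_l|^q$ for independent centered variables and $1\le q\le2$. Since $q(1-\rho)=1$, an average $\bar Y$ of $d$ copies satisfies
$$P\big(|\bar Y|>24\kappa d^{-\rho}\sigma_j^2\big)\le2\cdot8^{-q}\le1/4.$$
Here $d\ge M_j/4$, so $d^{-\rho}\le2M_j^{-\rho}$. □

### A.4. Proof of Theorem 1

We first assume (1) and analyze one epoch $h$.

*The good event.* At most $h$ trials and $h$ rounds of Step 2 can start within $2^hk$ samples. Call the epoch *good* if the conclusions of Lemma 2(i)–(ii), Proposition 1(ii) and Proposition 2 hold at every completed call.

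Every call to Estimate has $M_j\ge m_0$, so $48\kappa M_j^{-\rho}\le0.1$. A successful Step 0 therefore supplies the hypothesis of Proposition 2, which in turn supplies $c=i^*$ in Step 2. A union bound over the first failure shows that the epoch is bad with probability at most
$$(k+22kh+3kh)e^{-\ell}\le\delta/(2h^2).\tag{4}$$
Assume from now on that the epoch is good.

*The initial part.* Every trial has $B\le\bar B=\max\{mk,2C_0H\}$. Steps 0 and 1, together with rounds 1 and 2 of Step 2, use at most
$$C\bar B\ell\le C\big(H\ell+m_0k\ell+\sqrt{k\ell n_h}\big)\tag{5}$$
samples. They also use at most $n_h$ samples. Since $m_0^\rho=480\kappa$, and $\min\{1,u\}\le u^a$ for $a\in(0,1]$, their waste is at most $Cn_h\varphi(n_h/\ell)$.

*One round of refinement.* In round $r$, put
$$e_r=\frac{2}{\sqrt{b_rR(x^r)}},\qquad t_j=\frac{v_j}{\sigma_j^2},\qquad\Theta_r=\frac{\sum_jx_j^*t_j}{\min_jt_j}.$$
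Lemma 2 gives $|\hat\Delta_i/\Delta_i-1|\le e_r$ and $1\le t_j\le1+2.3\eta_j$. In particular,
$$\Theta_r\le1+2.3\sum_jx_j^*\eta_j\le1.23.\tag{6}$$

Suppose that $R(x^r)\ge1/(8B)$, which holds for $r=1$. Then $e_r\le0.04$. For every $x$, the estimated objective satisfies
$$F(x)\ge\frac{\min_jt_j}{(1+e_r)^2R(x)}.$$
Evaluating $F$ at $x_j\propto x_j^*t_j$ gives $\min F\le H\sum_jx_j^*t_j/(1-e_r)^2$. Proposition 1(ii) therefore yields
$$\frac1{H\,R(x^{r+1})}\le\Big(\frac{1+e_r}{1-e_r}\Big)^2e^{9/s_r}\,\Theta_r\le\exp(5e_r+9/s_r)\,\Theta_r.\tag{7}$$

Since $s_r\ge100$, the right side is at most $1.23e^{0.29}<2$. Also $H\le1/R(x^1)\le4B$. Hence $R(x^{r+1})\ge1/(2H)\ge1/(8B)$. By induction, (7) holds in every round, and $R(x^r)\ge1/(2H)$ for $r\ge2$.

For $r\ge2$, it follows that $e_r\le3\sqrt{H/b_r}$. Jensen's inequality, the Cauchy–Schwarz inequality and Lemma 1(ii) give
$$\sum_jx_j^*(x_j^r)^{-\rho}\le\Big(\sum_j\frac{x_j^*}{\sqrt{x_j^r}}\Big)^{2\rho}\le\Big(k\sum_j\frac{(x_j^*)^2}{x_j^r}\Big)^\rho\le(2k)^\rho.$$
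Since $M^r\ge b_rx^r$, inequality (6) gives $\Theta_r-1\le C\kappa(k/b_r)^\rho$. Moreover, $1/s_r\le\sqrt{k/b_r}\le\varphi(b_r)$. Taking logarithms in (7) and using $1-u\le\log(1/u)$, we obtain
$$1-H\,R(x^{r+1})\le5e_r+9/s_r+\Theta_r-1\le C\varphi(b_{r+1})\qquad(r\ge2).\tag{8}$$

*Waste of the epoch.* By Lemma 1 and (8), each complete or partial batch in a round $r\ge3$ has waste at most
$$b_r\big(1-H\,R(x^r)\big)+m_0k+\sqrt{kb_r}+k\le Cb_r\varphi(b_r).$$
Here we used $m_0k/b_r\le(m_0k/b_r)^\rho=480\kappa(k/b_r)^\rho$.

A round has $8\ell$ batches. If round $r\ge2$ starts, then $8\ell b_{r-1}\le n_h$, so $b_r\le n_h/\ell$. The quantity $b\varphi(b)$ grows by a factor of at least $\sqrt2$ when $b$ doubles. Summing over rounds and adding the initial part shows that the counts $N$ of every initial segment of a good epoch satisfy
$$W(N)\le Cn_h\varphi(n_h/\ell_h).\tag{9}$$

*Part (b).* By (4), all epochs are good with probability at least $1-\delta$. Suppose that sample $n$ lies in epoch $h\ge2$. Then $n_h\le2n$ and $\ell_h\le C\Lambda_n$. The right side of (9) grows by a factor of at least $\sqrt2$ per epoch, so subadditivity gives $W(N^n)\le Cn\varphi(n/\Lambda_n)$. This is the claim. In the first epoch, $n\le2k$, so $\varphi(n/\Lambda_n)\ge1/2$ and the claim follows from $\varepsilon_n\le1$.

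*Part (a).* Drop (1), and fix $\zeta\in(0,0.05]$. Every call to Estimate in epoch $h$ has $M_j\ge\sqrt m$, and $m\to\infty$ with $h$. For large $h$, we therefore have $\eta_j\le\zeta$, and Lemma 2(iii) can replace Lemma 2(ii) in the definition of a good epoch.

The probability bound (4) and the hypothesis of Proposition 2 remain valid. In place of (6), we have
$$\Theta_r\le\frac{1+\zeta}{(1-\zeta)^2}\le1+4\zeta\le1.23.$$
The induction based on (7) is unchanged. The right side of (8) gains the term $4\zeta$, and that of (9) gains $C\zeta n_h$.

By the Borel–Cantelli lemma, only finitely many epochs are bad, and their total waste is finite. Since $\varphi(n_h/\ell_h)\to0$, we obtain $\limsup_n\varepsilon_n\le C\zeta$ almost surely. Let $\zeta\downarrow0$ along a sequence. Lemma 1(ii) gives $N^n/n\to x^*$.

For the dual statement, note that (5) is $o(n_h)$. Every sufficiently late good epoch therefore completes some round $r\ge2$. In its last completed round, $e_r\to0$ and $s_r\to\infty$ as $h\to\infty$. Each $G_{i,j}^2$ is thus eventually within a factor $1\pm C\zeta$ of its true value. By Proposition 1(ii), the true dual objective eventually satisfies $g(\gamma^{(h)})^2\ge(1-C\zeta)H$. Since $g^2\le H$ by (2), every limit point is dual optimal.

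*Part (c).* A probe uses $O(\log k)$ solves and, if completed, at least $k$ samples. Each repetition in Estimate uses at most one solve and at least $k$ samples. Minimax uses $2s_r^2\ell\le8\ell b_r/k$ solves, and it follows a completed round of at least $8\ell b_r$ samples. Epoch $h$ thus needs $O((n_h/k)\log k)$ solves.

The remaining work is $O(k)$ per solve, one sort per search probe, linear-time medians, and one heap update per sample. Summing over epochs proves (c). □

## Appendix B: Other Proofs

### B.1. Proof of Lemma 1

(i) By the Cauchy–Schwarz inequality,
$$\Big(\sum_ja_j/N_j\Big)^{-1}=\min\Big\{\sum_jN_jt_j^2:\ \sum_j\sqrt{a_j}\,t_j=1\Big\}.$$
This is a minimum of nondecreasing linear functions of $N$. The same is then true of $R$, so $R$ is superadditive and $W$ is subadditive.

(ii) Let $a_{i,j}=\sigma_j^2(Q_{i^*,j}-Q_{i,j})^2/\Delta_i^2$. Strong duality (Zhou et al. 2024, Theorem 4) provides a probability vector $\gamma$ for which $u_j=\sum_i\gamma_ia_{i,j}$ satisfies $\sum_j\sqrt{u_j}=\sqrt H$. Put $\tilde x_j=\sqrt{u_j/H}$. For every $x\in\mathcal X$,
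$$\frac1{H\,R(x)}\ge\sum_j\frac{\tilde x_j^2}{x_j}=1+\sum_j\frac{(\tilde x_j-x_j)^2}{x_j}\ge1+\|x-\tilde x\|_1^2.$$
Hence every maximizer of $R$ equals $\tilde x$. Since no column of $Q$ is constant, $R(x)=0$ whenever some $x_j=0$. Thus $x^*$ is positive.

(iii) Let $\tau=\min\{1,\min_jN_j/M_j\}$. When $j$ was last sampled, its ratio was minimal and below one. Hence $\tau M\le N\le\tau M+\mathbf 1$, and $W(N)\le\tau W(M)+k$. □

### B.2. Proof of Theorem 2

We may assume $0<\varepsilon\le2^{-10}$. Put
$$u=16\varepsilon,\qquad K=\lfloor(k-1)/2\rfloor\ge k/4,\qquad\bar n=n/K,\qquad\psi=H/(3K).$$

*The instances.* Take two mutually absolutely continuous laws with negative means, called *easy* and *hard*. Their ratios of variance to squared mean are $\psi$ and $(1+u)\psi$, respectively. Let $J$ bound both the mean and the variance, under either law, of its log-likelihood ratio against the other. We specify the laws at the end.

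Alternative 1 is normal with mean zero and a small variance. Another $2K$ alternatives form $K$ pairs. In each pair, an independent fair coin decides which member is hard, and the other member is easy. Any remaining alternative is normal with mean $-1$ and a small variance.

Since $Q=I$, all these instances have the same value $H'=1/R(x^*)$. It tends to $K(2+u)\psi$ as the small variances tend to zero. Fix them so that
$$H'\le\min\Big\{H,\ K(2+u)\psi\,\frac{1-\varepsilon}{1-2\varepsilon}\Big\}.$$

*Success reveals many coins.* Call $\{\varepsilon_n\le\varepsilon\}$ *success*. Since $R(N)\le N_j\Delta_j^2/\sigma_j^2$, success gives each easy member at least $(1-2\varepsilon)\bar n/(2+u)$ samples. Each hard member receives at least $1+u$ times that amount.

Every pair then receives at least $(1-2\varepsilon)\bar n$ samples. Let $\mathcal A$ be the set of pairs receiving at most $(1+2\varepsilon)\bar n$. Counting samples shows that $|\mathcal A|\ge K/2$ on success. Moreover,
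$$\frac{2(1-2\varepsilon)(1+u)}{2+u}>1+2\varepsilon.$$
Guess that the more frequently sampled member of each pair is hard, breaking ties by index. On success, this guess is correct for every pair in $\mathcal A$.

*Change of measure.* Let $\mathcal E_q$ be the event that $q\in\mathcal A$ and that $q$ is the only wrongly guessed pair in $\mathcal A$. These events are disjoint, and each excludes success. Let $Y_q$ be the likelihood ratio of the observations with coin $q$ reversed, relative to the true coins. Both $\mathcal A$ and the guesses depend only on the observed history, and the coins are uniform. Reversing coin $q$ therefore gives
$$\delta\ge\sum_qP(\mathcal E_q)\ge\mathbb E\Big[\mathbf 1\{\text{success}\}\sum_{q\in\mathcal A}Y_q\Big].\tag{10}$$

Draw each alternative's sample sequence in advance. Call a pair *regular* if, for both members, the cumulative log-likelihood ratio of the true law against the other stays at most $2\bar nJ+8\sqrt{\bar nJ}$ during the first $\lfloor2\bar n\rfloor$ samples. By Kolmogorov's maximal inequality, a pair is irregular with probability at most $1/16$. Hence, with probability at least $3/4$, at most $K/4$ pairs are irregular.

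Every regular $q\in\mathcal A$ satisfies
$$Y_q\ge\exp\big(-4\bar nJ-16\sqrt{\bar nJ}\big)\ge\exp(-68\bar nJ-1).$$
Success has probability at least $1/2$. Thus (10) gives $\delta\ge(K/16)\exp(-68\bar nJ-1)$. Using $K\ge k/4$ and $k/\delta\ge3000$, we conclude that
$$J\ge\frac{K\log(k/\delta)}{204\,n}.\tag{11}$$

*The first term.* Take unit-variance normal laws with means $-\psi^{-1/2}$ and $-((1+u)\psi)^{-1/2}$. They satisfy (1), and we may take $J=u^2/(4\psi)$. Then (11) gives $u^2\ge H\log(k/\delta)/(153n)$.

*The second term.* Put
$$\nu=(16u/\kappa)^{1/\rho}\le64u^2\le u,\qquad t=\frac{u}{1-u},\qquad z^2=1+\frac t\nu\ge2.$$
Consider symmetric laws on $\{\pm1,\pm z\}$ that give $\{\pm z\}$ mass $\nu$ (easy) or $2\nu$ (hard). Their variances $1+t$ and $1+2t$ have ratio $1+u$. Since $2\nu z^2\le4t\le8u$, both laws satisfy
$$(\mathbb E|X|^p)^{2/p}\le1+(2\nu)^{2/p}z^2\le1+8u\nu^{-\rho}=1+\kappa/2\le\kappa.$$
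Thus (1) holds. Shift both laws to a common negative mean, chosen so that the easy ratio equals $\psi$.

The log-likelihood ratio has absolute value $\log2$ at the outer atoms and at most $2\nu$ at the inner atoms. We may therefore take $J=4\nu$. Now (11) gives
$$u\ge\frac{\kappa}{16}\Big(\frac{k\log(k/\delta)}{3264\,n}\Big)^\rho.$$
Since $\rho\le1/2$, combining the two bounds proves the main assertion.

For the final assertion, replace the four-point laws by normal laws with a common mean and variance ratio $1+u$. Then $J=u^2/2$ is admissible, and (11) gives $u^2\ge k\log(k/\delta)/(408n)$. □

### B.3. Proof of Theorem 3

We use Theorem 3.1 of Kyng and Sachdeva (2016) in the following form. Let $L'$ be the Laplacian of a connected graph with $k'$ vertices and $E'$ edges, and let $d>1$. In expected time $O(d^2E'\log^3k')$, one can compute a Cholesky factorization of a matrix $K'$, with an expected number of nonzero entries of the same order. With probability at least $1-2(k')^{-d}$, it satisfies $\frac12L'\preceq K'\preceq\frac32L'$.

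*An approximate inverse.* Take the graph with weights $\lambda S$, and join a new vertex to every alternative by an edge of weight one. Deleting the new row and column from its Laplacian leaves $A=I+\lambda L$.

In epoch $h$, apply the cited theorem with $d=\ell_h$. Except with probability $\delta/(2h^2)$, the corresponding submatrix $K$ of $K'$ satisfies $\frac12A\preceq K\preceq\frac32A$. A system $Ky=b$ is solved by solving $K'y'=(b,-\mathbf 1^Tb)$ and subtracting the last coordinate from the others.

The eigenvalues of $I-\frac12K^{-1}A$ lie in $[0,2/3]$. Hence
$$Z=\tfrac12\sum_{l=0}^{t-1}\big(I-\tfrac12K^{-1}A\big)^lK^{-1}$$
is symmetric and satisfies $(1-(2/3)^t)Q\preceq Z\preceq Q$. Choose $t=O(\log(\chi n_h))$ so that
$$\|Z-Q\|_2\le\eta:=1/(100\chi^2n_h^2).$$
Run the epoch with $Z$ in place of $Q$, applying $Z$ through the displayed sum. The cost bound follows from Theorem 1(c).

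*Transfer of the guarantees.* The eigenvalues of $Q$ are at least $1/\chi$, and $Q$ preserves $\mathbf 1^\perp$. Thus $Z$ is invertible, so its rows are distinct. Each column of $Q$ is at distance at least $1/(\sqrt2\chi)$ from the constant vectors, so no column of $Z$ is constant.

Each gap changes by a relative amount at most $\sqrt2\eta\chi$, so $i^*$ remains the unique maximizer. The analysis of one epoch in Section A.4 therefore applies to $Z$. Denote its quantities by $R^Z$, $H^Z$ and $W^Z$.

For $N\in[1,2n_h]^k$, the quantity $V_{i^*,i}(N)^{1/2}$ is at least $\min_j\sigma_j/(\chi\sqrt{n_h})$, and it changes by at most $\sqrt2\eta\max_j\sigma_j$. Its relative change and that of the gaps are both at most $1/(50n_h)$. Hence each of $R(N)$ and $R^Z(N)$ is at least $1-1/n_h$ times the other.

Taking $N=n_hx^*+\mathbf 1$ gives
$$H^Z\le H\,\frac{n_h+k}{n_h-1}\le2H.$$
Once every alternative has been sampled in the epoch, its counts $N$ therefore satisfy
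$$H\,R(N)\ge\Big(1-\frac{k+2}{n_h}\Big)H^ZR^Z(N),$$
and so $W(N)\le W^Z(N)+k+2$. Before that point, $W(N)\le k$.

Since $k\le n_h\varphi(n_h/\ell_h)$, inequality (9) and its variant without (1) remain valid with a larger universal constant. The additional failure probabilities sum to at most $\delta$. Summing over epochs as in Section A.4 completes the proof. □
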